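\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title[The worst Banach spaces for Pisier type inequalities]{The worst Banach spaces for Pisier type inequalities on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how large the constants in Pisier type inequalities on $\{-1,1\}^n$ can be. For the inequality of Hyt\"onen and Naor in $L^p(X)$, Ivanisvili and Volberg asked whether the two known kinds of extremal examples can be combined into a worse one. In terms of $n$ alone this is known to be impossible. We show that it is possible in terms of $d=\dim X$: for fixed $1<p<\infty$, the worst constant over all $n$ has order $\log d\,\log\log d$. We also find its order for every pair $(n,d)$. For Pisier's original inequality and fixed $1\le p<\infty$, we show that the best constant valid in all Banach spaces is $\frac12\log\frac{n}{2\log\log n}+o(1)$. The previous upper bound was $\log n+O(1)$.
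\end{abstract}

\subjclass[2020]{46B09; 46B07; 60E15}
\keywords{Pisier's inequality; Rademacher projection; Riesz transforms; Hamming cube}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Om_n=\{-1,1\}^n$ carry the uniform probability, and let $X\ne\{0\}$ be a real Banach space. Every $f:\Om_n\to X$ is a combination of the characters $\eps^A=\prod_{j\in A}\eps_j$ with coefficients in $X$. Put
$$
D_jf(\eps)=\frac{f(\eps)-f(\eps_1,\dots,-\eps_j,\dots,\eps_n)}2,\qquad \Delta=\sum_{j=1}^nD_j .
$$
Thus $\Delta\eps^A=|A|\eps^A$. We let $\Delta^{-1}$ vanish on constants. For a function $F(\eps,\delta)$ on $\Om_n^2$ put
$$
F_j(\eps)=\bE_\delta[\delta_jF(\eps,\delta)],\qquad \cS F=\sum_{j=1}^n\Delta^{-1}D_jF_j .
$$
The adjoint of $\cS$ is the randomized second order Riesz transform $g\mapsto\sum_j\delta_j\Delta^{-1}D_jg$.

Pisier's inequality and its generalizations in \cite{HN} and \cite[Section 5]{IV} are estimates for $\cS$. We construct the spaces on which these estimates are worst and prove matching bounds from above. The main results are Theorems \ref{main} and \ref{pisier}.

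The norm $\|\cdot\|_p$ is the $L^p(X)$ norm in all the variables present. We write $\one=(1,\dots,1)$, $H_n=\sum_{k=1}^n1/k$, and $|\eps|$ for the number of coordinates of $\eps$ equal to $-1$. Constants $c,C>0$ are universal unless they carry a subscript.

\section{Formula}
\label{formula}

For $0\le\rho<1$ and $z\in\mathbf C$ define
\begin{equation}
\label{T}
T_{\rho,z}F(\eps)=\sum_{\xi,\delta\in\Om_n}F(\eps\xi,\delta)\prod_{j=1}^n\frac{1+\rho\xi_j+z\xi_j\delta_j}{4},
\qquad V_\rho=\partial_zT_{\rho,z}\big|_{z=0}.
\end{equation}
For non-real $z$ we work in the complexification $X_{\mathbf C}$, normed by
$$
\|x+iy\|=\max_\varphi\|x\cos\varphi-y\sin\varphi\|.
$$

\begin{lem}
\label{basic}
\textup{(a)} Let $\xi_1,\dots,\xi_n$ be independent signs with mean $\rho$, independent of the uniform vector $\delta$. Then
\begin{equation}
\label{V}
\cS=\int_0^1V_\rho\,d\rho,\qquad
V_\rho F(\eps)=\bE_{\xi,\delta}\Big[F(\eps\xi,\delta)\sum_{j=1}^n\frac{\xi_j\delta_j}{1+\rho\xi_j}\Big].
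\end{equation}

\textup{(b)} If $z$ is real and $|z|\le1-\rho$, then $\|T_{\rho,z}F\|_p\le\|F\|_p$ for $1\le p\le\infty$, in every real or complex Banach space.

\textup{(c)} If $|z|^2\le1-\rho^2$, then $\|T_{\rho,z}F\|_2\le\|F\|_2$ in every complex Hilbert space.
\end{lem}

\begin{proof}
The operator $T_{\rho,z}$ is the $n$-th tensor power of the map
$$
1\mapsto1,\qquad\delta\mapsto0,\qquad\eps\mapsto\rho\eps,\qquad\eps\delta\mapsto z\eps .
$$
The $L^2$ norm of this map is $\max(1,\sqrt{\rho^2+|z|^2})$, which gives (c). We also see that $V_\rho(\eps^A\delta_j)=\rho^{|A|-1}\eps^A$ for $j\in A$, and that $V_\rho$ kills all other characters. This gives the first identity in \eqref{V}. The second follows by differentiating \eqref{T}.

In case (b) the product in \eqref{T} is a probability distribution for $(\xi,\delta)$ under which $\delta$ is uniform. If $\eps$ is uniform and independent of this pair, then $(\eps\xi,\delta)$ is uniform on $\Om_n^2$. Now apply Jensen's inequality.
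\end{proof}

\begin{rem}
Since $\xi_j/(1+\rho\xi_j)=(\xi_j-\rho)/(1-\rho^2)$, formula \eqref{V} with $\rho=e^{-t}$ is the formula of \cite{IVHV} on which \cite[Section 5]{IV} is based. The adjoint of $T_{\rho,1-\rho}$ is the operator used in \cite{P86} and \cite[Section 4]{HN}.
\end{rem}

For a real function $G$ on $\Om_n^2$ put $\Lambda(G)=\cS G(\one)$. Also put
$$
\sigma(\eps,\delta)=-\sum_{j:\,\eps_j=-1}\delta_j,\qquad
\tau(\eps,\delta)=\sum_{j:\,\eps_j=1}\delta_j,\qquad
q_k=\Pr\{|\eps|\ge k\}.
$$
Given $\eps$ with $|\eps|=k$, the variables $\sigma$ and $\tau$ are independent sums of $k$ and $n-k$ random signs.

\begin{lem}
We have
\begin{equation}
\label{levels}
\Lambda(G)=\sum_{k=0}^n\bE\Big[\Big(\frac{q_k}{k}\,\sigma+\frac{q_{k+1}}{n-k}\,\tau\Big)G\ \Big|\ |\eps|=k\Big],
\end{equation}
where the term with $\sigma$ is omitted for $k=0$ and the term with $\tau$ is omitted for $k=n$.
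\end{lem}

\begin{proof}
Substitute $\rho=1-2v$ in \eqref{V} to get
$$
\Lambda(G)=\sum_{k=0}^n\int_0^{1/2}\binom nkv^k(1-v)^{n-k}\,
\bE\Big[\Big(\frac\sigma v+\frac\tau{1-v}\Big)G\ \Big|\ |\eps|=k\Big]dv .
$$
The derivative of $\Pr\{\mathrm{Bin}(n,v)\ge k\}$ in $v$ is $k\binom nkv^{k-1}(1-v)^{n-k}$. Use this for $k$ and for $k+1$, together with $(n-k)\binom nk=(k+1)\binom n{k+1}$.
\end{proof}

\section{Three Pisier type inequalities and their constants}

Let $\sP_p(n,X)$, $\sQ_p(n,X)$, $\sR_p(n,X)$ be the best constants in the following inequalities for $X$-valued functions:
\begin{align}
\|f-\bE f\|_p&\le\sP\,\Big\|\sum_j\delta_jD_jf\Big\|_p,\label{P}\\
\Big\|\sum_j\Delta^{-1}D_jf_j\Big\|_p&\le\sQ\,\Big\|\sum_j\delta_jf_j\Big\|_p,\label{Q}\\
\Big\|\sum_j\Delta^{-1}D_jF_j\Big\|_p&\le\sR\,\|F\|_p .\label{R}
\end{align}
The first is due to Pisier \cite{P86}, and the other two to Hyt\"onen and Naor \cite{HN}. Each is a special case of the next, and $1\le\sP\le\sQ\le\sR$. All three constants are nondecreasing in $n$. When $X$ is omitted, we mean the supremum over all Banach spaces.

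\begin{thm}
\label{main}
Let $1<p<\infty$, $n\ge1$, $d\ge3$, and put
$$
N=\min\{\log d,\sqrt n\},\qquad
\Theta(n,d)=N\log\Big(2+\min\Big\{N,\log\frac n{N^2}\Big\}\Big).
$$
Then
$$
c\,\Theta(n,d)\le\sup_{\dim X\le d}\sR_p(n,X)\le C_p\,\Theta(n,d).
$$
In particular, for all $n\ge d$ this supremum lies between $c\log d\,\log\log d$ and $C_p\log d\,\log\log d$.
\end{thm}

\begin{rem}
Two things are known to make $\sR$ large. One is a large Rademacher projection, which gives $\sqrt n$ for $X=L^1$ \cite[Remark 1.1]{HN}. The other is Talagrand's example \cite{T93}, which gives $\log n$ already in \eqref{P}. Ivanisvili and Volberg proved $\sR_p(n)\lesssim n\log n$, and asked whether the two examples can be combined to exceed $\sqrt n$ \cite[Theorem 5.10, Remark 5.11]{IV}. Chen and Dai \cite{CD} showed that they cannot: $\sR_p(n)\le C_p\sqrt n$ for $1<p<\infty$.

In terms of $d$ the answer is different. For $1<p<\infty$ the Rademacher projection has norm at most $C_p\log d$ by Pisier \cite{P80}, and this is sharp by Bourgain \cite{B}. The worst $\sQ_p(n,X)$ over all $n$ also has order $\log d$; see Remarks \ref{Qabove} and \ref{Qbelow}. The proof of \cite[Theorem 5.7]{IV} bounds $\sR$ by the product of these two quantities. So the known arguments place the worst $\sR$ between $\log d$ and $\log^2d$. Theorem \ref{main} shows that the two effects do reinforce each other, and that the gain is a factor of order $\log\log d$.
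\end{rem}

\begin{thm}
\label{pisier}
For every fixed $1\le p<\infty$,
\begin{equation}
\label{sharp}
\sP_p(n)=\frac12\log n-\frac12\log\log\log n-\frac12\log2+o(1),\qquad n\to\infty .
\end{equation}
Moreover, for all $n\ge3$ and $1\le p\le n$,
\begin{equation}
\label{unif}
\Big|\,\sP_p(n)-\frac12\log\frac n{p+\log\log n}\,\Big|\le C .
\end{equation}
\end{thm}

\begin{rem}
The best earlier upper bound that we know of is $\sP_p(n)\le\sQ_p(n)\le H_n$, from \cite[Theorem 1.3]{HN}. Talagrand \cite{T93} showed that the order $\log n$ is right for fixed $p<\infty$. It is noted in \cite[Remark 5.4]{IV} that his example yields $(\frac12-\eta)\log n-C_\eta$ for every $\eta>0$. Wagner \cite{W} proved that $\sP_\infty(n)$ is bounded, and \eqref{unif} describes the passage to a bounded constant as $p$ grows.
\end{rem}

The next result is much easier. It shows that the factor $\frac12$ in \eqref{sharp} cannot be reached through \eqref{Q}. It also supplies the leading constant in the theorem of Chen and Dai.

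\begin{thm}
\label{easy}
For $1\le p\le\infty$ we have $H_n-\log2\le\sQ_p(n)\le H_n$, and $\sR_p(n)=(1+o(1))\sqrt{\pi n/2}$ as $n\to\infty$.
\end{thm}

\subsection{Plan}
Section \ref{simple} proves Theorem \ref{easy}. The upper bounds in Theorems \ref{main} and \ref{pisier} are in Section \ref{above}. The examples that give the lower bounds are in Section \ref{examples}.

\section{Simple corollaries of the formula}
\label{simple}

The following passage from scalar to vector valued examples is the one used in \cite{B}, \cite{T93} and \cite[Section 7]{IV}.

\begin{lem}
\label{translate}
Let $G\ne0$ be a real function on $\Om_n^2$, and let $X\subset L^\infty(\Om_n^2)$ be the span of the characters that occur in $G$. Then $\sR_p(n,X)\ge\Lambda(G)/\|G\|_\infty$ for $1\le p\le\infty$. If $G=\sum_j\delta_jG_j(\eps)$, the same bound holds for $\sQ_p(n,X)$.
\end{lem}

\begin{proof}
Let $F(\eps,\delta)\in X$ be the function $(x,y)\mapsto G(\eps x,\delta y)$. Its norm is always $\|G\|_\infty$. The value of $\cS F(\eps)$ at $(x,\one)$ is $\cS G(\eps x)$. Taking $x=\eps$ gives $\|\cS F(\eps)\|\ge\Lambda(G)$ for every $\eps$. If $G$ is linear in $\delta$, so is $F$.
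\end{proof}

Next put $w_\rho(\delta)=\bE_\xi\big|\sum_j\xi_j\delta_j/(1+\rho\xi_j)\big|$. For fixed $\delta$ the summands are independent and centered, with variance $1/(1-\rho^2)$. Apply Minkowski's inequality in $\eps$ to \eqref{V}. For every $X$ and $1\le p\le\infty$ this gives
\begin{equation}
\label{trivial}
\|V_\rho F\|_p\le\max_\delta w_\rho(\delta)\,\|F\|_p\le\sqrt{\frac n{1-\rho^2}}\,\|F\|_p,
\qquad\text{so}\qquad\sR_p(n)\le\frac\pi2\sqrt n .
\end{equation}
This is essentially the argument of \cite{CD}.

\begin{proof}[Proof of Theorem \ref{easy}]
The bound $\sQ_p(n)\le H_n$ is \cite[Theorem 1.3]{HN}. For the converse take $G=\sigma/|\eps|$, with $G=0$ when $\eps=\one$. It is linear in $\delta$ and $\|G\|_\infty=1$. By \eqref{levels} and its proof,
$$
\Lambda(G)=\sum_{k=1}^n\frac{q_k}k=\int_0^{1/2}\frac{1-(1-v)^n}v\,dv\ge H_n-\log2 .
$$
Apply Lemma \ref{translate}.

For fixed $\rho$, the central limit theorem gives
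$$
n^{-1/2}\max_\delta w_\rho(\delta)\to\sqrt{2/\pi}\,(1-\rho^2)^{-1/2}.
$$
By \eqref{trivial} and dominated convergence, $\limsup\sR_p(n)/\sqrt n\le\sqrt{\pi/2}$.

For the converse, let $G$ be the sign of the expression in parentheses in \eqref{levels}. Then all terms in \eqref{levels} are nonnegative. Fix $0<v<\frac12$ and let $k=\lfloor vn\rfloor$. We have $q_k,q_{k+1}\to1$, so $\sqrt n$ times the $k$-th term tends to $\sqrt{2/\pi}\,(v(1-v))^{-1/2}$. Fatou's lemma gives
$$
\liminf\frac{\Lambda(G)}{\sqrt n}\ge\sqrt{\frac2\pi}\int_0^{1/2}\frac{dv}{\sqrt{v(1-v)}}=\sqrt{\frac\pi2}\,.
$$
Apply Lemma \ref{translate} again.
\end{proof}

\section{Estimates from above}
\label{above}

\subsection{Spaces at a given distance from Hilbert space}

\begin{thm}
\label{upper}
Let $1<p<\infty$ and $1\le N\le\sqrt n$. If the Banach--Mazur distance from $X$ to a Hilbert space is at most $e^N/\sqrt2$, then
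$$
\sR_p(n,X)\le C_pN\log\Big(2+\min\Big\{N,\log\frac n{N^2}\Big\}\Big).
$$
\end{thm}

This gives the upper bound in Theorem \ref{main}. Indeed, if $\log d\le\sqrt n$, John's theorem bounds the distance by $\sqrt d\le d/\sqrt2$, and we take $N=\log d$. If $\log d>\sqrt n$, we use \eqref{trivial}.

The proof adapts Pisier's complex method for the Rademacher projection \cite{P80}. The additional point is that, as $\rho\to1$, the disc in Lemma \ref{basic}(c) becomes much larger than the segment in Lemma \ref{basic}(b).

\begin{proof}
The space $X_{\mathbf C}$ is within distance $e^N$ of a complex Hilbert space. For $0<\rho<1$ put $t=1-\rho$ and define $h>0$ by
$$
t\cosh h=\sqrt{1-\rho^2}.
$$
Let $a(h)$ be the norm of $tV_\rho$ on $L^p(X)$, and let $\theta=2\min\{1/p,1-1/p\}$. We claim that
\begin{equation}
\label{three}
a(h)\le\min\Big\{\frac{eN}{\theta h},\ \frac{e^{\theta N}}{\sinh\theta h},\ \frac{\sqrt n}{\cosh h}\Big\}.
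\end{equation}
The last bound is \eqref{trivial}.

For the other two consider $U(w)=T_{\rho,\,t\cos w}$, acting on $X_{\mathbf C}$-valued functions. It is entire, even and $2\pi$-periodic in $w$. On the real axis it is a contraction on every $L^r$, by Lemma \ref{basic}(b). On the line $\operatorname{Im}w=h$ we have $|\cos w|\le\cosh h$, so Lemma \ref{basic}(c) gives $\|U(w)\|_{2\to2}\le e^N$.

Apply Stein's interpolation theorem for analytic families, with $r=1$ if $p<2$ and $r=\infty$ if $p>2$. It gives $\|U(w)\|_{p\to p}\le e^{\theta N}$ on the line $\operatorname{Im}w=\theta h$. For $p=2$ we already have this bound. The three lines theorem and evenness now give
\begin{equation}
\label{strip}
\|U(w)\|_{p\to p}\le e^{N|\operatorname{Im}w|/h},\qquad|\operatorname{Im}w|\le\theta h .
\end{equation}
We have $U'(\pi/2)=-tV_\rho$. Cauchy's estimate on the circle $|w-\pi/2|=\theta h/N$ gives the first bound in \eqref{three}. The map $w\mapsto t\cos w$ sends the strip in \eqref{strip} onto a filled ellipse containing the disc $|z|\le t\sinh\theta h$. Cauchy's estimate for $z\mapsto T_{\rho,z}$ on this disc gives the second bound.

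Since $t=2/(1+\cosh^2h)$, we have
$$
\frac{d\rho}t=\frac{2\cosh h\sinh h}{1+\cosh^2h}\,dh\le2\min\{1,h\}\,dh .
$$
So by \eqref{V},
\begin{equation}
\label{integral}
\sR_p(n,X)\le2\int_0^\infty\min\{1,h\}\,a(h)\,dh .
\end{equation}
Split the integral at $h_0=1+\min\{N,\log(\sqrt n/N)\}$. By the first bound in \eqref{three}, the range $h\le h_0$ contributes at most $2e\theta^{-1}N(1+\log h_0)$. If $h_0=1+N$, the second bound shows that the range $h>h_0$ contributes at most $C_p$. Otherwise the third bound shows that it contributes at most $4\sqrt n\,e^{-h_0}\le2N$.
\end{proof}

\begin{rem}
\label{Qabove}
If $F=\sum_j\delta_jf_j$, then $tV_\rho F=T_{\rho,t}F$. On such functions the first bound in \eqref{three} can be replaced by $1$. Splitting \eqref{integral} at $h=1+\log d$ then gives $\sQ_p(n,X)\le C_p\log d$ for $\dim X\le d$, $1<p<\infty$ and all $n$. This is close to \cite[Theorem 1.6]{HN}.
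\end{rem}

\subsection{Pisier's constant: reduction to radial functions}

For a real function $u$ on $\Om_n$ put
$$
\Gamma_u(\delta)=\max_{x\in\Om_n}\Big|\sum_j\delta_jD_ju(x)\Big| .
$$
We call $u$ radial if $u(x)=\varphi(|x|)$ for some $\varphi$.

\begin{lem}
\label{radial}
For $1\le p<\infty$, the constant $\sP_p(n)$ is the supremum of $(u(\one)-\bE u)/\|\Gamma_u\|_p$ over non-constant radial $u$. In particular, it is nonincreasing in $p$.
\end{lem}

\begin{proof}
Given $u$, let $f(\eps)\in L^\infty(\Om_n)$ be the function $x\mapsto u(\eps x)$. For all $\eps$ we have $\|f(\eps)-\bE f\|\ge u(\one)-\bE u$ and $\|\sum_j\delta_jD_jf(\eps)\|=\Gamma_u(\delta)$. So $\sP_p(n)$ is at least the supremum.

Conversely, given $f:\Om_n\to X$, choose $g$ of norm one in $L^{p'}(X^*)$ with $\bE\langle f-\bE f,g\rangle=\|f-\bE f\|_p$. Put $u(x)=\bE_\eps\langle f(\eps x),g(\eps)\rangle$. Then $u(\one)-\bE u=\|f-\bE f\|_p$. By H\"older's inequality,
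$$
\Gamma_u(\delta)^p\le\bE_\eps\Big\|\sum_j\delta_jD_jf(\eps)\Big\|^p .
$$
Now average $u$ over permutations of the coordinates. This keeps $u(\one)-\bE u$ unchanged. It does not increase $\|\Gamma_u\|_p$, which is a permutation invariant seminorm of $u$.
\end{proof}

For radial $u$ put
$$
c_k=\varphi(k)-\varphi(k+1),\qquad b_k=\frac{c_{k-1}+c_k}2,\qquad Z=\frac12\sum_j\delta_j .
$$
If $|x|=k$, then $D_ju(x)$ equals $c_k/2$ when $x_j=1$ and $-c_{k-1}/2$ when $x_j=-1$. Hence
\begin{equation}
\label{grad}
\sum_j\delta_jD_ju(x)=c_kZ+b_k\,\sigma(x,\delta),\qquad|x|=k .
\end{equation}
For $k=0$ and $k=n$ this holds with any choice of $c_{-1}$ and $c_n$. We shall use Hoeffding's inequality in the form $\Pr\{|Z|>y\}\le2e^{-2y^2/n}$.

\subsection{Pisier's constant: the upper bounds in Theorem \ref{pisier}}

Since $\sP_p(n)\le H_n$, we may assume that $n$ is large. Let $u$ be radial with $\|\Gamma_u\|_p=1$, so that $\bE\Gamma_u\le1$. Let $m\in[n/4,n/2]$ be an integer to be chosen, and put $r=n/2-m$.

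\medskip
\emph{Step 1: the levels above $m$.} Let $0\le k<n$. On one of the levels $|x|=k$ and $|x|=k+1$, at least $n/2$ of the numbers $|D_ju(x)|$ equal $|c_k|/2$. Khintchine's inequality therefore gives $|c_k|\le C/\sqrt n$. For $1\le i\le n$,
$$
\varphi(0)-\varphi(i)=\sum_{k=1}^{i-1}b_k+\frac{c_0+c_{i-1}}2 .
$$
It follows that $u(\one)-\bE u\le\sum_{k=1}^{n-1}q_{k+1}|b_k|+C/\sqrt n$.

Suppose that $n/4\le k\le3n/4$ and $|Z|\le n/4$. Then $\delta$ has at least $n/4$ coordinates of each sign. So on the level $|x|=k$ the function $\sigma(x,\delta)$ takes two values that differ by at least $n/2$. By \eqref{grad}, $\Gamma_u(\delta)\ge n|b_k|/4$. As $\Pr\{|Z|\le n/4\}\ge\frac12$, we get $|b_k|\le8/n$.

For $k>3n/4$ we use $q_{k+1}\le e^{-n/8}$ and $|b_k|\le C/\sqrt n$. Finally, $\sum_{k>m}q_{k+1}\le\bE(|x|-m)_+\le r+\sqrt n$. Together these bounds give
\begin{equation}
\label{step1}
u(\one)-\bE u\le\sum_{k=1}^m|b_k|+\frac{8r}n+\frac C{\sqrt n}.
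\end{equation}

\medskip
\emph{Step 2: the levels up to $m$.} Consider the nondecreasing function
$$
\psi(s)=\max_{0\le k\le m}\big(s|c_k|+k|b_k|\big),\qquad s\ge0 .
$$
If $|Z|\le r$, then $\delta$ has at least $m$ coordinates of each sign. So $\sigma(x,\delta)$ takes both values $\pm k$ on each level $k\le m$. By \eqref{grad},
\begin{equation}
\label{psi}
\Gamma_u\ge\psi(|Z|)\quad\text{on the event }\{|Z|\le r\}.
\end{equation}
Let $s\ge1$, and let $1\le l\le m$ be an integer. From $|b_k|\le(|c_{k-1}|+|c_k|)/2$ we get
$$
\sum_{k=1}^l|b_k|=\sum_{k=1}^l\frac{s|b_k|+k|b_k|}{k+s}\le\sum_{k=0}^l\frac{s|c_k|+k|b_k|}{k+s}.
$$
For $l<k\le m$ we use $|b_k|\le\psi(0)/k$. Thus
\begin{equation}
\label{step2}
\sum_{k=1}^m|b_k|\le A\psi(s)+B\psi(0),\qquad
A=\sum_{k=0}^l\frac1{k+s},\quad B=\sum_{k=l+1}^m\frac1k .
\end{equation}
In the next two steps we write $\alpha=\Pr\{s\le|Z|\le r\}$ and $\beta=\Pr\{|Z|\le r\}$.

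\medskip
\emph{Step 3: $p=1$.} Fix $0<\eta<1$ and take
$$
m=\lfloor n/2-n^{3/4}\rfloor,\qquad s=\sqrt{\tfrac12(1-\eta)\,n\log\log n},\qquad l=\lfloor s\log n\rfloor .
$$
Then $A=\log\log n+o(1)$ and $A+B=\log\frac n{2s}+o(1)$. Also $\beta\ge1-2e^{-2\sqrt n}$, and the Berry--Esseen theorem gives $\alpha=(\log n)^{-1+\eta+o(1)}$. Hence $A\le\alpha(A+B)$ for large $n$.

By \eqref{psi}, $\beta\psi(0)+\alpha(\psi(s)-\psi(0))\le\bE\Gamma_u=1$. Therefore
$$
A\psi(s)+B\psi(0)\le(A+B)\big[\psi(0)+\alpha(\psi(s)-\psi(0))\big]\le\frac{A+B}\beta .
$$
By \eqref{step1}, \eqref{step2} and Lemma \ref{radial}, for every $1\le p<\infty$,
\begin{equation}
\label{step3}
\sP_p(n)\le\sP_1(n)\le\frac12\log\frac n{2(1-\eta)\log\log n}+o(1).
\end{equation}
Since $\eta$ is arbitrary, this is the upper bound in \eqref{sharp}.

\medskip
\emph{Step 4: $1\le p\le n$.} Now take $m=\lceil n/4\rceil$, $s=\sqrt{pn}/20$ and $l=\lfloor s\rfloor$. Then
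$$
A\le2,\qquad B\le\tfrac12\log(n/p)+C,\qquad\beta\ge1-2e^{-cn}.
$$
By Stirling's formula, $\Pr\{Z=y\}\ge cn^{-1/2}e^{-4y^2/n}$ for every possible value $y$ with $|y|\le n/4$. The interval $[s,2s]\subset[s,r]$ contains at least $\sqrt n/40$ such values, so $\alpha\ge ce^{-p}$.

By \eqref{psi}, $\psi(s)\le\alpha^{-1/p}\le C$ and $\psi(0)\le1/\beta$. So \eqref{step1} and \eqref{step2} give $\sP_p(n)\le\frac12\log(n/p)+C$. Together with \eqref{step3}, this is the upper bound in \eqref{unif}. \qed

\section{Examples}
\label{examples}

\subsection{Example 1: Bourgain's and Talagrand's examples combined}

\begin{thm}
\label{example}
Let $J\ge1$ and $M\ge2^J$ be integers, and let $n=3M^24^{2^J}$. There is a space $X$ with $\dim X\le e^{8M}$ such that
$$
\sR_p(n,X)\ge\frac{MJ}{1800}\qquad\text{for all }1\le p\le\infty .
$$
\end{thm}

For a real function $G$ on $\Om_n^2$, let $\|G\|_{\mathcal A}$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative. It controls the dimension through random sampling, as in Bourgain \cite{B} and Bruck and Smolensky \cite{BS}.

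\begin{lem}
\label{sample}
Let $G\ne0$, and let $d\ge5n\|G\|_{\mathcal A}^2$ be an integer. There is a combination $\widetilde G$ of at most $d$ of the characters occurring in $G$ such that $\|\widetilde G-G\|_\infty\le1$ and $|\Lambda(\widetilde G)-\Lambda(G)|\le1$.
\end{lem}

\begin{proof}
Let $W=\|G\|_{\mathcal A}$. Choose characters $\omega_1,\dots,\omega_d$ independently, each equal to $\omega$ with probability $|\widehat G(\omega)|/W$. Then
$$
\widetilde G=\frac Wd\sum_{i=1}^d\operatorname{sgn}\big(\widehat G(\omega_i)\big)\,\omega_i
$$
has expectation $G$. The $4^n$ point evaluations and the functional $\Lambda$ have modulus at most $1$ on every character. By Hoeffding's inequality, the probability that one of them exceeds $1$ in modulus on $\widetilde G-G$ is at most
$$
2(4^n+1)e^{-d/(2W^2)}\le2(4^n+1)e^{-5n/2}<1 .\qedhere
$$
\end{proof}

Here is the idea of the construction. In Section \ref{simple} the function $\sigma/|\eps|$ gained a constant from every dyadic scale of $|\eps|$, as Talagrand's example does. Composing it with a Chebyshev polynomial of degree $m$ keeps it bounded and multiplies this gain by $m$. (That Chebyshev polynomials can serve in Bourgain's example is remarked in \cite[Section 5]{IRRRY}.) Near $|\eps|=n4^{-2^i}$ the composition costs a factor $\exp(Cm2^i)$ in the norm $\|\cdot\|_{\mathcal A}$. So we can afford degree about $M2^{-i}$ on about $2^i$ consecutive scales, and each value of $i$ contributes about $M$.

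\begin{proof}[Proof of Theorem \ref{example}]
For odd $m$ let $Q_m(y)=\sin(m\arcsin y)$. Up to sign this is the Chebyshev polynomial of degree $m$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^m$. For $0\le y\le1$ we have $y\le\arcsin y\le\pi y/2$. Together with $\sin x\ge x-x^3/6$ for $x\ge0$, and with the oddness of $Q_m$, this gives
\begin{equation}
\label{cheb}
yQ_m(y)\ge my^2-m^3y^4,\qquad|y|\le1 .
\end{equation}

Put $\kappa_i=6M^24^{2^J-2^i}$ for $0\le i\le J$. These are integers, and
$$
\kappa_0=\frac n2,\qquad\kappa_i\ge6M^2,\qquad\frac n{\kappa_i}=\frac{4^{2^i}}2,\qquad\frac{\kappa_{i-1}}{\kappa_i}=4^{2^{i-1}} .
$$
For $1\le i\le J$ let $m_i$ be the largest odd integer not exceeding $M2^{-i}$. Then $m_i\ge M2^{-i}/3$. Define
\begin{equation}
\label{G}
\chi_i(k)=\frac{\kappa_{i-1}}{k+\kappa_{i-1}}-\frac{\kappa_i}{k+\kappa_i},\qquad
G(\eps,\delta)=\sum_{i=1}^J\chi_i(|\eps|)\,Q_{m_i}\Big(\frac{\sigma(\eps,\delta)}{|\eps|+\kappa_i}\Big).
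\end{equation}

\medskip
\emph{The supremum norm.} The functions $\chi_i$ are nonnegative, and their sum telescopes to at most $1$. Since $|\sigma|\le|\eps|$, we get $\|G\|_\infty\le1$.

\medskip
\emph{The Fourier norm.} For $y\ge0$ the function
$$
e^{-y|\eps|}=\prod_{j=1}^n\Big(\frac{1+e^{-y}}2+\frac{1-e^{-y}}2\,\eps_j\Big)
$$
has $\mathcal A$-norm $1$. Integrating against $e^{-y\kappa}dy$ gives $\|(|\eps|+\kappa)^{-1}\|_{\mathcal A}\le1/\kappa$ for $\kappa>0$. Hence $\|\chi_i(|\eps|)\|_{\mathcal A}\le2$.

Next, $\sigma=\sum_j\delta_j(\eps_j-1)/2$ has $\mathcal A$-norm $n$. So the argument of $Q_{m_i}$ in \eqref{G} has $\mathcal A$-norm at most $4^{2^i}/2$. Using $2J\le2^J\le M$, we obtain
\begin{equation}
\label{wiener}
\|G\|_{\mathcal A}\le2\sum_{i=1}^J\Big(\frac32\,4^{2^i}\Big)^{M2^{-i}}\le2J\,4^M\Big(\frac32\Big)^{M/2}\le M5^M .
\end{equation}

\medskip
\emph{The value of $\Lambda$.} Given $|\eps|=k$, we have $\bE\sigma^2=k$ and $\bE\sigma^4\le3k^2$. Put $K=k+\kappa_i$, so that $K\ge6m_i^2$. By \eqref{cheb},
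$$
\bE\big[\sigma\,Q_{m_i}(\sigma/K)\ \big|\ |\eps|=k\big]\ge\frac{m_ik}K-\frac{3m_i^3k^2}{K^3}\ge\frac{m_ik}{2K}.
$$
The terms with $\tau$ in \eqref{levels} vanish, because given $\eps$ the variable $\tau$ is centered and independent of $G$. Thus
$$
\Lambda(G)\ge\sum_{i=1}^J\frac{m_i}2\sum_{k=1}^n\frac{q_k\,\chi_i(k)}{k+\kappa_i}.
$$
All terms here are nonnegative. We keep those with $2\kappa_i\le k\le\kappa_{i-1}$. For them $\chi_i(k)\ge\frac12-\frac13=\frac16$, and $q_k\ge\frac12$ since $k\le n/2$. Therefore
\begin{equation}
\label{gain}
\Lambda(G)\ge\sum_{i=1}^J\frac{m_i}{24}\log\frac{\kappa_{i-1}}{3\kappa_i}
\ge\sum_{i=1}^J\frac{M2^{-i}}{72}\,2^{i-1}\log\frac43\ge\frac{MJ}{600}.
\end{equation}

\medskip
\emph{The space.} If $\Lambda(G)\le3$, then $MJ/1800\le1$ and $X=\bR$ will do. Otherwise \eqref{wiener} lets us apply Lemma \ref{sample} with
$$
d=5n(M5^M)^2\le15M^4100^M\le e^{8M}.
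$$
Here we used $n\le3M^24^M$ and $M\ge2$. Let $X$ be the space that Lemma \ref{translate} associates with $\widetilde G$. Then $\dim X\le d$ and
$$
\sR_p(n,X)\ge\frac{\Lambda(G)-1}2\ge\frac{\Lambda(G)}3 .
$$
By \eqref{gain} the theorem follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
If $N<16$, then $\Theta(n,d)\le C$, and $\sR\ge1$ suffices. Otherwise put $M=\lfloor N/8\rfloor$. Then $M\ge\max\{2,N/16\}$ and $e^{8M}\le d$. Let $J$ be the largest integer with
$$
2^J\le\min\Big\{M,\ \log_4\frac n{3M^2}\Big\}.
$$
Since $n/(3M^2)\ge16n/N^2\ge16$, we have $J\ge1$ and $2^{J+1}\ge\frac1{16}\min\{N,\log(n/N^2)\}$. Hence $MJ\ge c\,\Theta(n,d)$. Also $3M^24^{2^J}\le n$. Theorem \ref{example} and monotonicity in $n$ give the lower bound.

Finally, if $n\ge d$, then $N=\log d$ and $\log(n/N^2)\ge N-2\log N\ge cN$. So $\Theta(n,d)$ is comparable to $\log d\,\log\log d$.
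\end{proof}

\begin{rem}
\label{Qbelow}
The function $G=\sigma/(|\eps|+1)$ is linear in $\delta$. It satisfies $\|G\|_\infty\le1$, $\|G\|_{\mathcal A}\le n$ and $\Lambda(G)=\sum_{k\ge1}q_k/(k+1)\ge c\log n$. Lemmas \ref{sample} and \ref{translate} give a space of dimension at most $5n^3$ with $\sQ_p(n,X)\ge c\log n$. So the bound in Remark \ref{Qabove} has the right order.
\end{rem}

\subsection{Example 2: the lower bounds in Theorem \ref{pisier}}

We use Talagrand's logarithm \cite{T93}, cut off at a level $s$ slightly above $\sqrt n$. Let $n\ge3$ and $1\le p<\infty$, and put
$$
\lambda=\max\{p,\log\log n\},\qquad s=\sqrt{\lambda n/2}.
$$
Let $u$ be radial with $c_k=1/(k+s+1)$, and define $c_{-1}$ and $c_n$ by the same formula. Both $c_k$ and $b_k$ lie between $0$ and $1/(k+s)$. By \eqref{grad},
$$
\Gamma_u\le\max_{0\le k\le n}\frac{|Z|+k}{s+k}\le\max\Big\{1,\frac{|Z|}s\Big\}.
$$
We have $\Pr\{|Z|>ys\}\le2e^{-\lambda y^2}$. For $y\ge1$ we also have $y^{p-1}\le e^{\lambda(y-1)}$ and $y^2\ge2y-1$. Hence
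$$
\bE\Gamma_u^p\le1+2p\int_1^\infty y^{p-1}e^{-\lambda y^2}dy\le1+\frac{2p\,e^{-\lambda}}\lambda,
\qquad\text{so}\qquad\|\Gamma_u\|_p\le1+\frac2{\lambda\log n}.
$$

On the other hand, $\bE(|x|+1)^{-1}\le2/(n+1)$. Jensen's inequality gives
$$
u(\one)-\bE u=\bE\sum_{0\le k<|x|}\frac1{k+s+1}\ge\bE\log\frac{|x|+1}{s+1}\ge\log\frac n{2(s+1)} .
$$
The last expression is at most $\log n$. So Lemma \ref{radial} yields
$$
\sP_p(n)\ge\log\frac n{2(s+1)}-\frac2\lambda\ge\frac12\log\frac n{2\lambda}-\frac1s-\frac2\lambda .
$$
Since $s\ge1$ and $1\le\lambda\le p+\log\log n$, this is the lower bound in \eqref{unif}. For fixed $p$ and large $n$ we have $\lambda=\log\log n$, and we get the lower bound in \eqref{sharp}. This completes the proof of Theorem \ref{pisier}. \qed

\section{Open problems}

\subsection{The product bound}
Let $K_p(n,X)$ be the norm of the Rademacher projection on $L^p(\Om_n;X)$. Then $\sR_p\le K_p\,\sQ_p$. For $1<p<\infty$, Theorem \ref{main} shows that there is no bound $\sR_p\le C_p(K_p+\sQ_p)$. Are there spaces for which $K_2$ and $\sQ_2$ are both arbitrarily large, while $\sR_2$ stays comparable to their product?

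\subsection{Exact constants}
By Theorem \ref{easy}, $H_n-\sQ_p(n)$ lies in $[0,\log2]$. Does it converge, and does the limit depend on $p$? We also do not know whether the supremum of $\sR_2(n,X)$ over all $n$ and all $X$ with $\dim X\le d$ is asymptotic to a constant multiple of $\log d\,\log\log d$.

\end{document}
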